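# The absolute minimizer as a function of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimax problems given by finitely many convex functions whose maximum has bounded sublevel sets, and we subtract a parameter from each function. We ask how the absolute minimizer, the solution selected by the exponential penalty, depends on these parameters. For quadratic functions we prove that it is pointwise Lipschitz everywhere, with no uniqueness or second order assumption. We then determine which functions on a compact semialgebraic set are coordinates of an absolute minimizer, allowing auxiliary variables and an affine parametrization of the right-hand side. Convex quadratic data give exactly the pointwise Lipschitz semialgebraic functions. Convex polynomial data give exactly the continuous semialgebraic functions, and degree four suffices. Quasi-analytic convex data give exactly the continuous functions.

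**Keywords.** Convexity, minimax problems, exponential penalty, absolute minimizer, parametric programming, semialgebraic functions.

**AMS subject classifications.** 90C25, 90C31, 14P10.

## 1 Introduction

Given convex functions $f_1,\dots,f_m$ on $\mathbb R^n$ whose maximum has bounded sublevel sets, we study the family of problems

$$(\widehat P_b)\qquad \min_{x\in\mathbb R^n}\ \max_{1\le i\le m}\{f_i(x)-b_i\},\qquad b\in\mathbb R^m,$$

together with their exponential approximations

$$(\widehat P_{r,b})\qquad \min_{x\in\mathbb R^n}\ \sum_{i=1}^m\exp[(f_i(x)-b_i)/r],\qquad r>0.$$

Alvarez [2], extending the linear case treated in [9], showed that for quasi-analytic $f_i$ the solution $x(r,b)$ of $(\widehat P_{r,b})$ converges as $r\to0^+$. Its limit $x^*(b)$ is the *absolute minimizer*, which is obtained by solving a finite hierarchy of minimax problems. The exponential penalty therefore singles out a map $b\mapsto x^*(b)$. Which maps arise in this way?

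For affine $f_i$ the situation is classical. The same hierarchy defines the nucleolus of a game, which is a continuous piecewise affine function of the game [14, 17]. In the converse direction, every continuous piecewise affine function is a linear image of the solution of a parametric linear program [11].

Less is known for nonlinear data. Qualitative stability of convex programs with analytic data is studied in [5], and stability of lexicographic solutions under inexact minimization in [1]. Convex quadratic inequalities satisfy Hölder error bounds whose exponent is halved with each degree of singularity [19]. Since each stage of the hierarchy works on the optimal set of the previous one, this suggests that $x^*$ has root singularities already for quadratic data. An example in [18] does show that it need not be locally Lipschitz.

As for the converse question, Baes, Diehl and Necoara [4] obtain every continuous function from a jointly convex parametric program, with data that are not required to be polynomial. Jin et al. [13] approximate smooth functions by solutions of linear programs and obtain polynomials exactly by composing such programs. Bolte et al. [7] represent semialgebraic functions as value functions of polynomial bilevel programs. In the exact constructions of [7, 13], joint convexity in parameters and variables is not required.

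We show that root singularities never occur for quadratic data: $x^*$ is pointwise Lipschitz at every $b$ (Theorem 3.2). We also show that this is the only restriction besides semialgebraicity, and that it disappears in degree four. Let $\theta$ range over a compact semialgebraic set, let $b$ be affine in $\theta$, and leave $n$ and $m$ free. Theorem 5.3 gives the following classification.

| Convex data $f_i$ | Functions of $\theta$ that are a coordinate of $x^*$ |
|---|---|
| polynomials of degree $\le2$ | exactly the pointwise Lipschitz semialgebraic functions |
| polynomials of degree $\le D$, for any $D\ge4$ | exactly the continuous semialgebraic functions |
| quasi-analytic functions | exactly the continuous functions |

To our knowledge the first two lines are new. The third is a short adaptation of the arguments of [2] and [4].

## 2 A criterion for the absolute minimizer.

Let $I=\{1,\dots,m\}$. As in [2, 3], a function is *quasi-analytic* if being constant on a nondegenerate segment forces it to be constant on the line containing that segment. Polynomials and strictly convex functions have this property. We call a family $(f_i)_{i\in I}$ *admissible* if each $f_i:\mathbb R^n\to\mathbb R$ is convex and quasi-analytic and $\max_i f_i$ has bounded sublevel sets.

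Let $L_i$ be the subspace of directions along which $f_i$ is constant. If $f_i$ is constant on $[x,y]$, then $y-x\in L_i$ by quasi-analyticity and [16, Corollary 8.6.1]. For $G\subset I$ put

$$L_G:=\bigcap_{i\in G}L_i,\qquad M_G(x,b):=\max_{i\in I\setminus G}\{f_i(x)-b_i\},$$

where $L_\emptyset=\mathbb R^n$ and $M_G$ is defined for $G\ne I$. Admissibility gives $L_I=\{0\}$.

The hierarchy of [2] starts from $S_{-1}=\mathbb R^n$ and $I_{-1}=\emptyset$. While $I_{t-1}\neq I$, let $\mu_t$ be the minimum of $M_{I_{t-1}}(\cdot,b)$ on $S_{t-1}$, and let $S_t$ be the set of minimizers. The set $I_t$ is obtained by adding to $I_{t-1}$ the indices $i$ for which $f_i-b_i=\mu_t$ on all of $S_t$. The process stops, and its last set is the single point $x^*(b)$.

The sets $I_t$ jump when $b$ moves, so we use a description that does not mention them. It is in the spirit of Kohlberg's criterion [14] and of tightness in [18].

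**Lemma 2.1** *For an admissible family, $x=x^*(b)$ if and only if, for every $G\subsetneq I$, the point $x$ minimizes $M_G(\cdot,b)$ on $x+L_G$.*

**Proof.** Let $x=x^*(b)$ and $y\in x+L_G$ with $y\neq x$. Let $t$ be the first index with $y\notin S_t$. Some $k\notin I_{t-1}$ satisfies $f_k(y)-b_k>\mu_t\ge f_k(x)-b_k$. Thus $k\notin G$, and $M_G(y,b)>\mu_t$. Now let $j\notin G$. If $j\in I_{t-1}$, then $f_j(x)=f_j(y)$. Otherwise $f_j(x)-b_j\le\mu_t$. In both cases $f_j(x)-b_j\le M_G(y,b)$, which proves necessity.

For sufficiency, we show that only one point can satisfy the condition. Suppose that $x$ and $y$ do, and put $G:=\{i\mid y-x\in L_i\}$. If $G\ne I$, both points minimize $M_G(\cdot,b)$ on $x+L_G$, so this function is constant on $[x,y]$. Choose $i\notin G$ attaining the maximum at the midpoint. By convexity $f_i$ is constant on $[x,y]$, whence $i\in G$, a contradiction. So $G=I$ and $x=y$. □

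## 3 Regularity of the absolute minimizer.

Set $x(0,b):=x^*(b)$. The first result is the comparison argument of [2], carried out with a moving right-hand side.

**Theorem 3.1** *For an admissible family, $x^*$ is continuous, and $x(r,\cdot)\to x^*$ uniformly on bounded sets as $r\to0^+$.*

**Proof.** For $r\ge0$, $G\subsetneq I$ and $v\in L_G$, we have

$$M_G(x(r,b),b)\le M_G(x(r,b)+v,b)+r\ln m. \tag{1}$$

For $r=0$ this is Lemma 2.1. For $r>0$, compare the values of $(\widehat P_{r,b})$ at the two points and cancel the terms with $i\in G$.

Let $r_k\to0$ with $r_k\ge 0$, and let $b^k\to b$. By (1) with $G=\emptyset$, the sequence $x(r_k,b^k)$ is bounded. By (1) again, its cluster points satisfy the criterion of Lemma 2.1 at $b$. Hence $x(r_k,b^k)\to x^*(b)$, and both assertions follow. □

A map $h$ is *pointwise Lipschitz* (or calm) at $\theta$ if $|h(\theta')-h(\theta)|\le C|\theta'-\theta|$ for all $\theta'$ near $\theta$ in its domain. The constant may depend on $\theta$. The optimal set of $(\widehat P_b)$ need not have this behavior: for $\max\{x^2-b,0\}$ with $b\ge0$ it is $[-\sqrt b,\sqrt b]$.

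The next proof compares with a linearized program, as is usual in perturbation analysis [8]. A second order growth condition is not needed, because Lemma 2.1 lets us repeat the comparison on smaller and smaller subspaces.

**Theorem 3.2** *For an admissible family of polynomials of degree at most two, $x^*$ is pointwise Lipschitz at every $b\in\mathbb R^m$.*

**Proof.** We may assume that $b=0$ and $x^*(0)=0$. Write $f_i(x)=f_i(0)+a_i\cdot x+x^TQ_ix$ with $Q_i$ positive semidefinite, so that $L_i=a_i^\perp\cap\ker Q_i$.

Suppose that $\varepsilon_k:=|b^k|\to0$ while $x_k:=x^*(b^k)$ satisfies $|x_k|/\varepsilon_k\to\infty$. Choose $G\subset I$ maximal such that $\operatorname{dist}(x_k,L_G)=O(\varepsilon_k)$ along some subsequence, and pass to that subsequence. The empty set has this property and $I$ does not, so $G\subsetneq I$. Write $x_k=u_k+v_k$ with $v_k\in L_G$ and $u_k=O(\varepsilon_k)$.

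Let $\mu:=M_G(0,0)$ and $B:=\{i\notin G\mid f_i(0)=\mu\}$. Since $0$ minimizes $M_G(\cdot,0)$ on $L_G$, the polytope

$$\Lambda:=\Big\{\lambda\in\mathbb R^B_+\ \Big|\ \sum_{i\in B}\lambda_i=1,\ \sum_{i\in B}\lambda_ia_i\perp L_G\Big\}$$

is nonempty. Put $c_i^k:=a_i\cdot u_k-b_i^k=O(\varepsilon_k)$. Linear programming duality gives

$$\omega_k:=\min_{v\in L_G}\max_{i\in B}\{a_i\cdot v+c_i^k\}=\max_{\lambda\in\Lambda}\sum_{i\in B}\lambda_ic_i^k=O(\varepsilon_k).$$

Along a further subsequence, the maximum is attained at a fixed vertex $\lambda$ of $\Lambda$. By Hoffman's bound [12], applied at $v=0$ to the system $v\in L_G$, $a_i\cdot v\le\omega_k-c_i^k$ $(i\in B)$, the minimum is attained at some $w_k=O(\varepsilon_k)$.

The point $u_k+w_k$ belongs to $x_k+L_G$ and is $O(\varepsilon_k)$. For large $k$, only indices in $B$ can attain the maximum defining $M_G(u_k+w_k,b^k)$. Lemma 2.1 therefore yields

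$$M_G(x_k,b^k)\le M_G(u_k+w_k,b^k)\le\mu+\omega_k+O(\varepsilon_k^2).$$

In particular,

$$a_i\cdot v_k+c_i^k+x_k^TQ_ix_k\le\omega_k+O(\varepsilon_k^2)\qquad(i\in B). \tag{2}$$

Multiply (2) by $\lambda_i$ and add. The first order terms cancel exactly, and we are left with $\sum_i\lambda_ix_k^TQ_ix_k=O(\varepsilon_k^2)$. So for every $i$ in the support $A$ of $\lambda$ we have $Q_ix_k=O(\varepsilon_k)$, and hence $Q_iv_k=O(\varepsilon_k)$.

Moreover, (2) bounds each $a_i\cdot v_k$, $i\in B$, from above by $O(\varepsilon_k)$, while $\sum_i\lambda_ia_i\cdot v_k=0$. Thus $a_i\cdot v_k=O(\varepsilon_k)$ for $i\in A$. It follows that $\operatorname{dist}(x_k,L_{G\cup A})=O(\varepsilon_k)$, contrary to the maximality of $G$. □

The result carries over to the constrained programs of [2].

**Corollary 3.3** *Let $f_0,\dots,f_m$ be convex polynomials of degree at most two, and consider*

$$(P_b)\qquad\min\{f_0(x)\mid f_i(x)\le b_i,\ i\in I\}.$$

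*Assume that $(P_{\bar b})$ has a strictly feasible point and a nonempty compact optimal set. Then the limit as $r\to0^+$ of the minimizer of $f_0+r\sum_i\exp[(f_i-b_i)/r]$ is defined for $b$ near $\bar b$ and is pointwise Lipschitz at $\bar b$.*

**Proof.** For $b$ near $\bar b$, the optimal set $S(P_b)$ is nonempty and compact, and strict feasibility bounds the Lagrange multipliers uniformly. So for a fixed large $\Gamma$, the set $S(P_b)$ is the set of minimizers of the maximum of the functions $f_0$ and $f_0+\Gamma(f_i-b_i)$, $i\in I$.

These functions form an admissible family. The first stage of its hierarchy returns $S(P_b)$, on which $f_0$ is constant. The later stages therefore select the absolute minimizer of $\max_i\{f_i-b_i\}$ over $S(P_b)$, which is the limit in question by [2, Theorem 3.1]. Apply Theorem 3.2. □

The program $\min\{-x\mid x^2\le b\}$ at $b=0$ shows that strict feasibility cannot be dropped here.

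## 4 Operations on absolute minimizers.

From now on, $K\subset\mathbb R^d$ is a nonempty compact semialgebraic set.

**Definition 4.1** *An admissible family* realizes *$h:K\to\mathbb R$ if there is an affine map $\beta:\mathbb R^d\to\mathbb R^m$ such that $h(\theta)$ is a fixed coordinate of $x^*(\beta(\theta))$ for all $\theta\in K$. We write $\mathcal R_D$ for the set of functions realized by families of polynomials of degree at most $D$, with $n$ and $m$ arbitrary.*

An affine function $\ell$ is realized by the pair $(x,-x)$ with $\beta=(\ell,-\ell)$. Elements of $\mathcal R_D$ are continuous by Theorem 3.1. They are semialgebraic by the Tarski–Seidenberg theorem, since Lemma 2.1 describes the graph of $x^*$ by a first order formula.

The basic observation is that the lower stages of the hierarchy cannot move what the upper stages have fixed.

**Lemma 4.2** *Let $(f_i)_{i\in I}$ be admissible on $\mathbb R^n$. Let $(g_j)_{j\in J}$ be finitely many convex quasi-analytic functions on $\mathbb R^n\times\mathbb R^l$ such that $\max_jg_j(x,\cdot)$ has bounded sublevel sets for some $x$. Let $\beta$ and $\gamma$ be affine maps from $\mathbb R^d$ to $\mathbb R^I$ and $\mathbb R^J$.*

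*Then the joint family $(f_i,g_j)$ is admissible. For all large $T$ and all $\theta\in K$, its absolute minimizer at $(\beta(\theta),\gamma(\theta)+T\mathbf 1)$ is $(x^*,y^*)$, where $x^*=x^*(\beta(\theta))$ and $y^*$ is the absolute minimizer of $(g_j(x^*,\cdot))_{j\in J}$ at $\gamma(\theta)$.*

**Proof.** The recession directions of $g_j(x,\cdot)$ do not depend on $x$, so $y^*$ is well defined. A common recession direction $(v,w)$ of the joint family has $v=0$, and then $w=0$. This proves admissibility.

The point $x^*$ stays bounded for $\theta\in K$, and $\max_j\{g_j(x^*,y^*)-\gamma_j\}\le\max_j\{g_j(x^*,0)-\gamma_j\}$. So for large $T$ we have $g_j(x^*,y^*)-\gamma_j-T<f_i(x^*)-\beta_i$ for all $i$, $j$ and $\theta\in K$.

We check Lemma 2.1 for $G\subsetneq I\cup J$ and $(v,w)\in L_G$. If $I\not\subset G$, the maximum over the complement of $G$ at $(x^*,y^*)$ is the maximum over $I\setminus G$. The latter cannot decrease, since $v\in L_{G\cap I}$. If $I\subset G$, then $v=0$, and the criterion for $y^*$ applies. □

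Taking the $g_j$ independent of $x$, we see that finitely many elements of $\mathcal R_D$ are coordinates of one and the same absolute minimizer. A second application gives the rule that we shall use.

> **(R)** Let $u=(u_1,\dots,u_k)$ have components in $\mathcal R_D$. Let $\Phi(u,y)$ be a maximum of finitely many jointly convex polynomials of degree at most $D$. If $\Phi(u(\theta),\cdot)$ has a unique minimizer $y(\theta)$ for each $\theta\in K$, then the components of $y$ belong to $\mathcal R_D$.

A sum of such functions $\Phi$ is again of the same form.

**Lemma 4.3** *Let $D\ge2$.*

*(i) $\mathcal R_D$ is an algebra that contains the polynomials and is closed under $\max$ and $\min$.*

*(ii) Let $Z\subset K$, $a,s\in\mathcal R_D$ and $N\ge1$. If $w:Z\to\mathbb R$ satisfies $s^Nw=a$ and $|w|\le Cs$ on $Z$ for some $C>0$, then $w$ is the restriction of an element of $\mathcal R_D$.*

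**Proof.** Linear combinations, products and positive parts are obtained by applying (R) to

$$|y-\alpha_1u_1-\alpha_2u_2|,\qquad u_1^2+u_2^2+|y-u_1u_2|,\qquad\max\{y,-y,2u-y\}.$$

For (ii), suppose first that $N=1$. Multiplying $a$ and $s$ by $C$, we may take $C=1$. The function

$$\max\{(y+s)^2-2a,\ (y-s)^2+2a\}=y^2+s^2+2|sy-a|$$

is strictly convex in $y$. At points of $Z$, its subdifferential at $y=w$ is $2w+[-2s,2s]$, which contains $0$. So (R) applies. For general $N$, apply this case successively to $s^{N-1}w,\dots,sw,w$. Each of these is $O(s)$ on $Z$ because $s$ is bounded. □

The next lemma solves polynomial equations near a simple root. Its homogeneous form is essential, because the quotients $a_j/s$ need not be continuous.

**Lemma 4.4** *For each $\nu\ge2$ there is $\epsilon>0$ with the following property. Given $s,a_0,a_2,\dots,a_\nu\in\mathcal R_2$, there is $y\in\mathcal R_2$ such that, wherever $s>0$ and all $c_j:=a_j/s$ satisfy $|c_j|\le\epsilon$, the quotient $Y:=y/s$ satisfies*

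$$c_0+Y+c_2Y^2+\dots+c_\nu Y^\nu=0,\qquad|Y|\le2|c_0|.$$

**Proof.** With $y=(y_1,\dots,y_\nu)$, consider the quadratic forms

$$\phi_1:=sa_0+sy_1+\sum_{j=2}^\nu a_jy_j,\qquad\phi_j:=sy_j-y_1y_{j-1}\quad(2\le j\le\nu).$$

For large $\Gamma$, the function $\Phi:=\Gamma|(s,a,y)|^2+\max_j|\phi_j|$ is a maximum of strictly convex quadratic forms, so (R) applies to it.

Take $s=1$ and $a=c$. The Jacobian of $\phi$ with respect to $y$ is the identity at $c=0$, $y=0$. For small $c$, the implicit function theorem gives a solution $y(c)=(Y,Y^2,\dots,Y^\nu)$ of $\phi=0$. As $c\to0$, we have $y(c)\to0$, and the Jacobian $J(c)$ at this solution tends to the identity.

The subdifferential of $\Phi$ in $y$ at $y(c)$ is $2\Gamma y(c)+J(c)^TB_1$, where $B_1$ is the unit ball of $\ell^1$. It contains $0$ for small $c$, so $y(c)$ is the minimizer. The equation $\phi_1=0$ is the required one, and it gives $|Y|\le2|c_0|$ for small $c$. Finally, $\Phi$ is homogeneous of degree two. Hence for $s>0$ the minimizer at $(s,sc)$ is $sy(c)$, and we take its first component. □

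Theorem 3.2 rules out $\sqrt\theta$ on $[0,1]$, but fractional exponents larger than one do occur.

**Lemma 4.5** *Let $\sigma\in\mathcal R_2$ take values in $[0,1/4]$, and let $N=2^k$ with $k\ge1$. Then $\mathcal R_2$ contains $\sigma^{3/2}$. It also contains the solution $y\in[0,\sigma]$ of $y^{N-1}=2(\sigma-y)^{2N-1}$.*

**Proof.** For $z\in\mathbb R^k$ and $z_0:=t$, put

$$E_k(t,z):=z_k+2\sum_{j=1}^ke_j,\qquad e_j:=(z_{j-1}^2-z_j)_+.$$

This is a maximum of convex quadratics. We claim that for $|t|\le1/2$ its unique minimizer in $z$ is $z_j=t_j:=t^{2^j}$, with value $t_k$. Indeed,

$$z_j-t_j\ge2t_{j-1}(z_{j-1}-t_{j-1})-e_j,$$

where $z_0=t_0$ and $0\le2t_{j-1}\le1$ for $j\ge2$. By induction $z_k\ge t_k-\sum_je_j$, so $E_k\ge t_k+\sum_je_j$. If $E_k=t_k$, then $z_j\ge z_{j-1}^2$ for all $j$ and $z_k=t_k$. This forces $z_j=t_j$ for all $j$.

Now take $u=(\sigma,\tau)$ with $\tau=\sigma^3$, and consider

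$$(y^2-\tau)_++E_2(\sigma-y,z)\qquad\text{and}\qquad E_k(y,z)+E_{k+1}(\sigma-y,z').$$

For $-1/4<y<1/2$, minimization in the auxiliary variables gives the strictly convex functions

$$(y^2-\sigma^3)_++(\sigma-y)^4\qquad\text{and}\qquad y^N+(\sigma-y)^{2N}.$$

The first is minimized at $y=\sigma^{3/2}$, because $0\le4(\sigma-y)^3\le2y$ there. The second is minimized at the stated solution. A strict local minimizer of a convex function is its only minimizer, so (R) applies. □

## 5 Characterization of the realizable functions.

We use the following facts from [6].

* A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities. By Lemma 4.3(i), each closed semialgebraic $Z\subset K$ is therefore the zero set of some $\delta_Z\in\mathcal R_2$ with $\delta_Z\ge0$.
* (Łojasiewicz inequality.) If $\varphi,\psi$ are continuous and semialgebraic on a compact set, and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|^N\le C|\psi|$ for some $N$ and $C$.
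* If $A\neq\emptyset$ is semialgebraic, then $\dim(\overline A\setminus A)<\dim A$. A semialgebraic function on $A$ is continuous outside a relatively closed semialgebraic subset of smaller dimension.

We first represent an arbitrary semialgebraic function piecewise, allowing division. We then remove the divisions and glue the pieces. The first step uses the usual compactness argument of the real spectrum [6, Chapter 7]. The plan is suggested by the axioms for real closed rings [15], one of which corresponds to Lemma 4.3(ii).

**Proposition 5.1** *Let $h:K\to\mathbb R$ be semialgebraic. Then $K$ is a finite union of semialgebraic sets on each of which $h=p/q$, with $p,q\in\mathcal R_2$ and $q>0$ on that set.*

**Proof.** Otherwise there is an ultrafilter $\mathcal U$ of semialgebraic subsets of $K$ containing no set on which $h$ has such a form. Identify two semialgebraic functions on $K$ if they agree on a member of $\mathcal U$. The resulting germs form an ordered field $E\supset\mathbb R$. It is algebraic over the subfield generated by $\mathbb R$ and the coordinates, since every semialgebraic function is piecewise a root of a polynomial in one variable whose coefficients are polynomials in $\theta$ without a common zero on the piece.

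Let $F\subset E$ be the field of fractions of the germs of elements of $\mathcal R_2$. We shall prove that $F$ is real closed. A real closed field has no proper ordered algebraic extension, so this gives $F=E$. The germ of $h$ then lies in $F$, contradicting the choice of $\mathcal U$.

Let $\operatorname{val}$ be the valuation of $F$ whose ring $O$ consists of the elements bounded in absolute value by a real number. Its residue field is $\mathbb R$. An ordered field with a convex valuation ring is real closed if the residue field is real closed, the value group is divisible and the valuation is henselian [10, Theorem 4.3.7]. Two properties remain to be checked.

*The value group is divisible.* Elements of $\mathcal R_2$ are bounded. So the group is generated by the values $\operatorname{val}(\sigma)$, where $\sigma\in\mathcal R_2$ has a positive infinitesimal germ. Replacing $\sigma$ by $\min\{|\sigma|,1/4\}$ does not change this germ. By Lemma 4.5, $\operatorname{val}(\sigma)$ is divisible by $2$.

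The second function $y$ of that lemma has a positive germ and satisfies $(y/\sigma)^{N-1}\le2\sigma^N$. Thus $y/\sigma$ is infinitesimal, and its equation gives

$$(N-1)\operatorname{val}(y)=(2N-1)\operatorname{val}(\sigma).$$

Hence $\operatorname{val}(\sigma)=(N-1)\operatorname{val}(y/\sigma^2)$ is divisible by $N-1=2^k-1$. Every odd prime divides some $2^k-1$, so the group is divisible.

*The valuation is henselian.* Let $\pi\in O[Y]$ have a simple root in the residue field. After a real translation and division by a unit, we may write

$$\pi=c_0+Y+c_2Y^2+\dots+c_\nu Y^\nu,$$

with $\nu\ge2$, all $c_j\in O$ and $c_0$ infinitesimal. We must find an infinitesimal root in $F$. Replacing $\pi(Y)$ by $\pi(\eta Y)/\eta$ for a small real $\eta>0$, we may assume that all $|c_j|\le\epsilon$. Write $c_j=a_j/s$ with $a_j,s\in\mathcal R_2$ and $s>0$ on a member of $\mathcal U$. Lemma 4.4 provides a root $Y\in F$ with $|Y|\le2|c_0|$. □

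Let $\mathcal C_4$ be the algebra of continuous semialgebraic functions on $K$. Let $\mathcal C_2$ be the subalgebra of those that are pointwise Lipschitz at every point of $K$. Theorems 3.1 and 3.2 give $\mathcal R_D\subset\mathcal C_D$ for $D=2,4$. The following lemma is the only place where the two degrees are treated differently.

**Lemma 5.2** *Let $D\in\{2,4\}$, and let $h\in\mathcal C_D$ vanish on a closed semialgebraic set $Z\subset K$. Then there is $\rho\in\mathcal R_D$ with $|h|\le\rho$ on $K$ and $\rho^{-1}(0)=Z$.*

**Proof.** *The case $D=4$.* Consider

$$\Phi(u,y):=y^4+u^2(y-1)^2+u^4+6u^2.$$

Its second derivatives satisfy $\Phi_{uu}>0$ and

$$\Phi_{uu}\Phi_{yy}\ge u^2\big(144y^2+4(y-1)^2+24\big)\ge16u^2(y-1)^2=\Phi_{uy}^2,$$

so $\Phi$ is convex. Its minimizer in $y$ is the solution $\psi(u)\in[0,1)$ of $2y^3=u^2(1-y)$. We have $\psi(0)=0$. Distinguishing $y\ge1/2$ from $y<1/2$ gives $\psi(u)\ge u^{2/3}/2$ for $0\le u\le1$.

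Put $\delta:=\min\{\delta_Z,1\}$. The Łojasiewicz inequality gives $|h|\le C\delta^{1/N}$. If $(2/3)^k\le1/N$, a large multiple of the $k$-th iterate $\psi^{\circ k}(\delta)$ dominates $|h|$. It has zero set $Z$ and belongs to $\mathcal R_4$ by (R).

*The case $D=2$.* We argue by induction on $\dim Z$. For $Z=\emptyset$, take a large constant. Otherwise let $p_1,\dots,p_l$ generate the ideal of all polynomials vanishing on $Z$, and let $V$ be their zero set, so that $\dim V=\dim Z$. The function $\Delta:=\delta_Z+\sum_j|p_j|$ belongs to $\mathcal R_2$ and has zero set $Z$ in $K$. For $z\in Z$, let $\kappa(z)$ be the least constant such that

$$|h(\theta)|\le\kappa(z)|\theta-z|\qquad\text{for all }\theta\in K.$$

It is finite because $h$ is bounded, vanishes at $z$ and is pointwise Lipschitz there. It is a semialgebraic function of $z$.

There is a closed semialgebraic set $Z'\subset Z$ with $\dim Z'<\dim Z$ such that every $z\in Z\setminus Z'$ has the following properties.

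1. The function $\kappa$ is continuous at $z$.
2. The sets $Z$ and $V$ coincide near $z$.
3. Near $z$, the set $V$ is the common zero set of $d-\dim V$ of the $p_j$, whose gradients are linearly independent.

The first two follow from the dimension facts above, applied to $\kappa$ and to $V\setminus Z$. The third holds outside the singular locus of $V$ [6, Section 3.3].

Near such a point $z$, properties 2 and 3 give $\operatorname{dist}(\cdot,Z)\le C\Delta$. Using a nearest point of $Z$ and property 1, we get $|h|\le C'\Delta$ near $z$ in $K$. Thus the semialgebraic function $\varphi$, equal to $|h|/\Delta$ off $Z$ and to $0$ on $Z$, is locally bounded on $K\setminus Z'$.

By induction, there is $\rho'\in\mathcal R_2$ with $|h|\le\rho'$ and zero set $Z'$. For $0<t\le\max\rho'$, the supremum of $\varphi$ on the compact set $\{\rho'\ge t\}$ is finite. It is a monotone semialgebraic function of $t$, hence at most $Ct^{-N}$ for some $C>0$ and $N\ge1$. Therefore $(\rho')^N|h|\le C\Delta$ on $K$. Define

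$$\rho:=\min\{\rho',\ C\Delta/(\rho')^N\}\ \text{ on }K\setminus Z',\qquad\rho:=0\ \text{ on }Z'.$$

Then $|h|\le\rho\le\rho'$, and $\rho$ has zero set $Z$. Since $(\rho')^N\rho=\min\{(\rho')^{N+1},C\Delta\}$ belongs to $\mathcal R_2$, Lemma 4.3(ii) gives $\rho\in\mathcal R_2$. □

**Theorem 5.3** *Let $K\subset\mathbb R^d$ be nonempty, compact and semialgebraic, and let $h:K\to\mathbb R$.*

*(a) For $D=2$ or $3$, we have $h\in\mathcal R_D$ if and only if $h$ is semialgebraic and pointwise Lipschitz at every point of $K$.*

*(b) For any $D\ge4$, we have $h\in\mathcal R_D$ if and only if $h$ is semialgebraic and continuous.*

*(c) The function $h$ is realized by some admissible family if and only if it is continuous.*

*In each case, $h$ is the uniform limit on $K$, as $r\to0^+$, of a coordinate of the exponential penalty path $x(r,\beta(\cdot))$ of the realizing family.*

**Proof.** The Hessian of a convex polynomial of degree at most three is affine and positive semidefinite, hence constant. So $\mathcal R_3=\mathcal R_2$. The necessity statements and the last assertion now follow from Theorems 3.1 and 3.2 and the remarks after Definition 4.1.

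For sufficiency in (a) and (b), let $D\in\{2,4\}$. We prove by induction on $\dim Z$ that every $h\in\mathcal C_D$ agrees on any closed semialgebraic set $Z\subset K$ with an element of $\mathcal R_D$. This is trivial for $Z=\emptyset$, and the case $Z=K$ is the desired conclusion.

Partition $Z$ into finitely many semialgebraic sets as in Proposition 5.1. Let $U_1,\dots,U_l$ be their interiors relative to $Z$. The set $Z':=Z\setminus\bigcup_jU_j$ is closed and has smaller dimension than $Z$. By induction, $h$ agrees on $Z'$ with an element of $\mathcal R_D$. After subtracting this element, we have $h\in\mathcal C_D$ and $h=0$ on $Z'$. On each $U_j$, the function $h$ is still a quotient of elements of $\mathcal R_D$ with positive denominator. Let $\rho$ be given by Lemma 5.2 for $h$ and $Z'$.

Fix $U=U_j$, on which $h=p/q$. Let $w:Z\to\mathbb R$ equal $h$ on $U$ and $0$ elsewhere. Put

$$s:=q\,\delta_{Z\setminus U},\qquad a:=p\,\delta_{Z\setminus U}.$$

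Then $s>0$ on $U$, $s=0$ on $Z\setminus U$, and $sw=a$ on $Z$. Since $\overline U\subset U\cup Z'$, the function $\rho$ vanishes at every zero of $s$ in $\overline U$. The Łojasiewicz inequality gives $\rho^N\le Cs$ on $\overline U$. As $w$ is bounded and vanishes off $U$, we obtain

$$s\,(\rho^Nw)=\rho^Na,\qquad|\rho^Nw|\le C's\qquad\text{on }Z.$$

By Lemma 4.3(ii), $\rho^Nw$ is the restriction of an element of $\mathcal R_D$. Since $|w|\le\rho$, a second application of that lemma shows that $w$ is also such a restriction. Adding these functions over $j$ gives $h$ on $Z$, and the induction is complete.

For (c), let $h$ be continuous. For $t>0$ put

$$\eta(t):=\inf\Big(\{1\}\cup\big\{\tfrac12|\theta-\theta'|^2\ \big|\ \theta,\theta'\in K,\ |h(\theta)-h(\theta')|\ge t\big\}\Big).$$

This function is nondecreasing, and it is positive by uniform continuity. Choose $T>\max h-\min h$ and set

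$$\omega(t):=T^{-2}\int_0^{|t|}\int_0^s\eta(\xi)\,d\xi\,ds.$$

Then $\omega$ is strictly convex, $\omega\ge\omega(0)=0$, and $\omega(h(\theta)-h(\theta'))\le\frac12|\theta-\theta'|^2$ on $K\times K$. The function

$$\Phi(u,y):=\max_{\theta'\in K}\big\{|u|^2-\tfrac12|u-\theta'|^2+\omega(y-h(\theta'))\big\}$$

is an attained maximum of strictly convex functions. It is therefore strictly convex, and so quasi-analytic. For $\theta\in K$ we have

$$\Phi(\theta,y)\ge|\theta|^2+\omega(y-h(\theta)),\qquad\Phi(\theta,h(\theta))\le|\theta|^2.$$

Thus $h(\theta)$ is the only minimizer of $\Phi(\theta,\cdot)$. Apply Lemma 4.2 to $\Phi$ and an affine family realizing $u=\theta$. □

By Lemma 4.2, the theorem extends componentwise to maps $K\to\mathbb R^k$.

REMARK 1. The constants in Theorem 3.2 cannot be made locally uniform, even at the price of a fixed Hölder exponent. On $[0,1]^2$, the function $\min\{s,a/s^N\}$, extended by $0$ at $s=0$, belongs to $\mathcal R_2$ by Lemma 4.3. Its values at $(s,0)$ and $(s,s^{N+1})$ differ by $s$. So near the origin it is not Hölder continuous with any exponent larger than $1/(N+1)$.

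REMARK 2. On a finite connected graph, the tight extension of vector-valued boundary data $g$ is a pointwise Lipschitz function of $g$. Indeed, it is edge-tight [18, Proposition 2.3], so it satisfies Lemma 2.1 for the squared edge lengths: a competitor violating the criterion would be edge-tighter. The squared lengths are convex quadratics in the boundary and interior values jointly. Lemma 4.2 and Theorem 3.2 therefore apply on every box of boundary data. The amplifier of [18, Section 2.2] shows that the dependence need not be locally Lipschitz.

REMARK 3. The proof of Theorem 5.3 gives no bound on the number of variables or of stages needed to realize a given function. We have also not determined the realizable functions for real analytic convex data.
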